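# When Lookahead Generalizes Better Than SGD: Sharp Risk Bounds and an Exponential Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lookahead takes $k$ steps of an inner optimizer and then moves its slow weights a fraction $\alpha$ of the way to the result. Zhou et al. [1] bounded its excess risk and argued, by comparing upper bounds, that it improves on SGD. We strengthen both the bound and the comparison. On smooth convex problems, we determine the worst-case excess risk of lookahead up to absolute constants, as a function of all its hyperparameters. This rate improves the known bounds and shows that lookahead has no worst-case advantage over tuned SGD beyond a constant factor. On individual problems, however, its advantage can be exponential. We construct a smooth, Lipschitz, convex problem in three dimensions on which lookahead has excess risk $\exp(-\Omega(n^{1/3}))$ from $n$ samples. On the same problem SGD has excess risk $\Omega(n^{-1/2})$ for every learning rate schedule, batch size, number of passes and averaging scheme. The lower bound extends to momentum methods and Adam. On strongly convex problems, we prove a gap of the squared condition number, up to logarithms.

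## 1 Introduction

Given a sample $\mathcal S=(z_1,\dots,z_n)$ drawn independently from a distribution $\mathcal D$, a model is usually trained by approximately solving

$$\min_\theta F_{\mathcal S}(\theta)\triangleq\frac1n\sum_{i=1}^n\ell(\theta;z_i).\tag{1}$$

It is then judged by its population risk $F(\theta)=\mathbb E_{z\sim\mathcal D}\,\ell(\theta;z)$. The lookahead algorithm [2] often reaches a lower population risk than the optimizer it wraps.

Zhou et al. [1] gave the first excess risk analysis of this effect. Consider convex $G$-Lipschitz losses, inner learning rate $\eta$ and $T$ outer iterations. Their Theorem 3, whose proof also uses smoothness, gives the bound

$$\frac{\Delta}{2\alpha\eta kT}+\frac{\eta G^2}{2}+\frac{\alpha\eta G^2kT}{n},\tag{2}$$

where $\Delta$ is the expected squared distance from the initialization to a minimizer of (1). For fixed $\eta$, the best $\alpha$ in (2) can be smaller than one. From this, and from similar bounds for other problem classes, they conclude that lookahead beats SGD.

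This argument leaves two questions open. First, is (2) the true order of the risk? Second, does the advantage survive when SGD is also tuned? Replacing $(\alpha,\eta)$ by $(1,\alpha\eta)$ only decreases (2), and an upper bound for SGD cannot show that SGD performs badly. The later bounds in [3, 4] do not settle either question.

**Our Contributions.** We answer both questions for the unmodified algorithm.

Firstly, for convex $L$-smooth losses and minibatch size $b$, we prove that the worst-case excess risk is

$$\Theta\left(\frac{D^2}{\alpha\eta kT}+\frac{\eta\sigma^2}{b}\Big(\alpha+\min\{1,\eta L(k-1)\}\Big)+\frac{\alpha\eta kT\sigma^2}{n}\right)$$

in the parameter range of Theorems 1 and 2. Here $D$ is the distance to a population minimizer and $\sigma^2$ is the gradient variance at that point. The losses need not be Lipschitz or nonnegative. The middle term can be polynomially smaller than its counterparts in [1, 3, 4].

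Secondly, we separate lookahead from optimally tuned SGD under the assumptions behind (2). The last slow weights have excess risk $\exp(-\Omega(n^{1/3}))$, and the averaged output studied in [1] has excess risk $\mathcal O(\log n/n)$. Every tuning of SGD has excess risk $\Omega(n^{-1/2})$. One problem serves a whole range of hyperparameters, including the usual choices $k=5$ and $\alpha\in\{0.5,0.8\}$.

Finally, on a $\lambda$-strongly convex, $1$-smooth problem, we show that lookahead has excess risk $\mathcal O(\lambda\log^2n/n)$ while SGD has excess risk $\Omega(1/(\lambda n))$.

## 2 Related Work

**Optimization Algorithms.** Zhang et al. [2] showed that lookahead reduces the stationary variance on a noisy quadratic. Chavdarova et al. [5] analyzed it as an instance of local SGD. Khaled et al. [4] studied the outer learning rate of local SGD with fresh samples. Their noise term does not decrease when that rate drops below one. Agarwala [6] showed that outer rates above one can converge faster than tuned SGD in linear regression. Our term $\eta^2L(k-1)\sigma^2/b$ is the analogue of the drift term of local SGD. Its lower bound uses the asymmetric quadratic of Woodworth et al. [7] and Glasgow et al. [8].

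**Generalization Analysis of Algorithms.** The analysis in [1] rests on uniform stability [9]. The strongest later bound we know is due to Li and Lei [3], who use on-average model stability [10] to remove the Lipschitz assumption for nonnegative losses. Their noise term is $L\eta F(\theta^*)/b$, with no factor $\alpha$. We use the same coupling as they do, and we measure noise at the optimum as in [11]. For plain GD and SGD, lower bounds corresponding to our first and third terms appear in [12].

Specially designed convex problems have been used to separate SGD from gradient descent [13] and from regularized risk minimization [14]. Our construction also borrows two classical devices: coordinates that unlock one after another [15], and Le Cam's two-point method [16]. We know of no earlier separation in rate between lookahead and tuned SGD on convex problems.

## 3 Notations and Preliminaries

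**Problem Class.** A function is $L$-smooth if its gradient is $L$-Lipschitz. It is $\lambda$-strongly convex if subtracting $\frac\lambda2\|\theta\|^2$ leaves a convex function.

**Definition 1.** A problem belongs to $\mathcal P(L,\sigma,D)$ if every $\ell(\cdot;z)$ is convex and $L$-smooth on $\mathbb R^d$, and $F$ has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le D$ and $\mathbb E\|\nabla\ell(\theta^*;z)\|^2\le\sigma^2$.

One may take $\sigma=G$ for $G$-Lipschitz losses and $\sigma^2=2LF(\theta^*)$ for nonnegative losses.

**Excess Risk Error Decomposition.** For an output $\hat\theta$, define

$$\varepsilon_{\rm exc}(\hat\theta)=\mathbb EF(\hat\theta)-\min F,\qquad \varepsilon_{\rm opt}=\mathbb E[F_{\mathcal S}(\hat\theta)-\min F_{\mathcal S}],\qquad \varepsilon_{\rm gen}=\mathbb E[F(\hat\theta)-F_{\mathcal S}(\hat\theta)].$$

The quantity bounded in (2) is $\varepsilon_{\rm opt}+\varepsilon_{\rm gen}$. It exceeds $\varepsilon_{\rm exc}$ by a nonnegative amount that does not depend on the algorithm.

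> **Algorithm 1: Lookahead with SGD.** For $t=1,\dots,T$:
> 1. Set $v^{(t)}_0=\theta_{t-1}$.
> 2. For $\tau=0,\dots,k-1$, draw $b$ independent uniform indices from $\{1,\dots,n\}$. Let $g^{(t)}_\tau$ be the average of their gradients at $v_\tau^{(t)}$, and set $v^{(t)}_{\tau+1}=v^{(t)}_\tau-\eta g_\tau^{(t)}$.
> 3. Set $\theta_t=(1-\alpha)\theta_{t-1}+\alpha v_k^{(t)}$.
>
> **Output:** $\theta_T$, or $\bar\theta=\frac1{kT}\sum_{t=1}^T\sum_{\tau=0}^{k-1}v_\tau^{(t)}$.

Throughout, $\alpha\in(0,1]$, and we write

$$N=kT,\qquad\gamma=\alpha\eta,\qquad\nu=\eta\big(\alpha+\min\{1,\eta L(k-1)\}\big).$$

## 4 Excess Risk Analysis of Lookahead in the Worst Case

In this section $c,C$ are positive absolute constants, and

$$\mathcal R\triangleq\frac{D^2}{\gamma N}+\frac{\nu\sigma^2}{b}+\frac{\gamma N\sigma^2}{n}.$$

### 4.1 Upper Bounds on Convex Problems

**Theorem 1.** *Suppose that each loss is convex and $L$-smooth, $\eta\le1/L$ and $\alpha T\ge1$. The output $\bar\theta$ has the following properties.*

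*(1) If $\gamma LN\le n$, then $\varepsilon_{\rm exc}(\bar\theta)\le C\mathcal R$ on every problem in $\mathcal P(L,\sigma,D)$.*

*(2) Suppose each loss is $G$-Lipschitz and $\theta^*_{\mathcal S}$ minimizes $F_{\mathcal S}$. Let $\Delta=\mathbb E\|\theta_0-\theta_{\mathcal S}^*\|^2$. Then, with no upper restriction on $N$,*

$$\varepsilon_{\rm opt}\le\frac{4\Delta}{3\gamma N}+\frac{54\,\nu G^2}{b},\qquad\varepsilon_{\rm gen}\le\frac{4\gamma NG^2}{n}.$$

The proof is in Appendix B.1. Part (2) compares directly with (2): up to constants, $\eta G^2$ is replaced by $\nu G^2/b$. Part (1) further replaces $G$ by the noise at the optimum.

For example, let $L,\sigma,D$ be constants, and take $b=1$, $k=5$, $N=n$ and $\alpha=\eta=n^{-1/4}$. The noise terms in [1, 3, 4] are of order $n^{-1/4}$, whereas Theorem 1 gives $\mathcal O(n^{-1/2})$. When $\alpha$ is a constant, $\nu$ has the same order as $\eta$. The gain is then the dependence on $\sigma$, together with the following lower bound.

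### 4.2 Matching Lower Bounds

**Theorem 2.** *Let $n,T\ge2$, $\eta\le1/L$, $\alpha T\ge1$ and $\gamma LN\ge1$. Some one-dimensional problem in $\mathcal P(L,\sigma,D)$ has $\varepsilon_{\rm exc}(\bar\theta)\ge c\mathcal R$.*

The proof is in Appendix B.2. Thus the slow step reduces the noise term by the full factor $\alpha$ exactly when $\eta L(k-1)=\mathcal O(\alpha)$. Once $\eta L(k-1)\ge1$, it reduces that term by at most a constant factor.

**Corollary 1.** *Under the conditions of Theorems 1(1) and 2, the worst-case excess risk of lookahead on $\mathcal P(L,\sigma,D)$ is at least $c$ times that of averaged SGD with learning rate $\alpha\eta$ and the same $N$ and $b$.*

Indeed, this SGD is Algorithm 1 with $\alpha=k=1$, learning rate $\gamma$ and $N$ outer iterations, so its value of $\nu$ is $\gamma$. Worst-case bounds on this class therefore cannot show that lookahead has a better rate than tuned SGD. We turn to individual problems.

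## 5 Separating Lookahead from SGD

We compare lookahead with a class that contains much more than SGD.

**Definition 2** (Forward Method). A forward method starts at $\theta^0=\theta_0$ and updates by

$$\theta^{j+1}=\theta^j-\sum_{i\le j}\Lambda_{j,i}\,g_i,$$

where $g_i$ is a minibatch gradient at $\theta^i$ and each $\Lambda_{j,i}$ is a diagonal matrix with nonnegative entries. The method observes the values and gradients of all $n$ training losses at its iterates. Its minibatches, matrices, stopping time and final output may be arbitrary randomized functions of the observations made so far.

This class includes SGD with any schedule, heavy-ball and Nesterov momentum, AdaGrad, RMSProp and Adam, all without weight decay. Lookahead falls outside it because resetting the fast weights undoes part of the earlier steps.

### 5.1 Results on Convex Problems

Fix $\alpha_0\in(0,1/2]$. For $\eta\in(0,1]$, let $k_0(\eta)$ be the least positive integer $j$ with $(1-\eta+\eta\alpha_0/2)^j\le\alpha_0/2$. Call $(\alpha,\eta,k)$ *admissible* if

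$$\alpha_0\le\alpha\le1-\alpha_0\qquad\text{and}\qquad k\ge2k_0(\eta).$$

We have $k_0(\eta)=\mathcal O(1/\eta)$ and $k_0(1)=1$, so every $k\ge2$ is allowed when $\eta=1$.

**Theorem 3.** *There are $c,C>0$, depending only on $\alpha_0$, such that the following holds for every $n$. There exist a convex, $4$-Lipschitz, $1$-smooth loss on $\mathbb R^3$ and two distributions $\mathcal D_\pm$, for which $F$ and every $F_{\mathcal S}$ have minimizers within distance $3$ of $\theta_0=0$, with these properties.*

*(1) On both distributions, lookahead with any admissible $(\alpha,\eta,k)$, any $T\ge3$ and any $b\ge n/N$ satisfies*

$$\varepsilon_{\rm exc}(\theta_T)\le Ce^{-cT}+CN^2e^{-cn/(\eta N)^2},\qquad \varepsilon_{\rm exc}(\bar\theta)\le \frac C{T^2}+CN^2e^{-cn/(\eta N)^2}.$$

*(2) Every forward method has $\varepsilon_{\rm exc}\ge c/\sqrt n$ on at least one of the two distributions.*

*(3) On each distribution, SGD has $\varepsilon_{\rm exc}\ge c/\sqrt n$ for all nonnegative learning rates, sampling schemes, iteration counts and averaging weights that are chosen independently of $\mathcal S$. These choices may depend on the distribution. The same bound holds for the minimizer of $F_{\mathcal S}+\beta\|\theta\|^2$, for every $\beta>0$.*

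The proof is in Appendices C.1–C.3. Take $\eta=1=1/L$, a fixed $k\ge2$ and $b=\lceil n/N\rceil$, which costs about one pass over the data.

- With $T\asymp n^{1/3}$, the risk of $\theta_T$ is $\exp(-\Omega(n^{1/3}))$.
- With $T$ a small multiple of $\sqrt{n/\log n}$, the risk of $\bar\theta$ is $\mathcal O(\log n/n)$.

Large batches are not essential. The first rate also holds with $b=1$, $\eta=n^{-2/3}$, $k=2k_0(\eta)$ and $T=\lceil n/k\rceil$. The lower bound cannot be raised, since tuned SGD attains $\mathcal O(n^{-1/2})$ on all such problems by Theorem 1.

The mechanism is geometric. A forward method must travel far along one coordinate before a second one starts to move, and it never returns along the first. The slow weights of lookahead cut this corner. Gradients inside the corner reveal the correct sign of a third coordinate. Elsewhere that sign affects the mean gradient only by $\mathcal O(n^{-1/2})$, which is the size of the sampling error.

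### 5.2 Results on Strongly Convex Problems

**Theorem 4.** *Fix $\alpha\in(0,1)$ and $k\ge2$. There are $c,C_1,C_2>0$, depending only on $\alpha$ and $k$, such that the following holds whenever $n\ge2$ and $n^{-1/2}\le\lambda\le c/\log n$. There exist a $1$-smooth loss on $\mathbb R^3$, equal to a convex $C_2$-Lipschitz function plus $\frac\lambda2\|\theta\|^2$, and two distributions with these properties.*

*(1) On both distributions, lookahead with $\eta=1$, $b=n$ and $T=\lceil C_1\log n\rceil$ has $\varepsilon_{\rm exc}(\theta_T)\le C_2\lambda\log^2n/n$.*

*(2) SGD with adaptively chosen learning rates in $[0,1/\lambda]$, and any output rule allowed by Definition 2, has $\varepsilon_{\rm exc}\ge c/(\lambda n)$ on one of the distributions. If it is tuned as in Theorem 3(3), this holds on both.*

The proof is in Appendix C.4. The allowed learning rates include the decaying schedule of [1, Theorem 1]. Strong convexity implies the Polyak–Łojasiewicz condition, so the separation also holds within that class.

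**Limitation Discussion.** The sharp rate in Sec. 4 concerns the averaged output on smooth convex problems. The problems in Sec. 5 are designed for the purpose and depend on $n$. The one in Theorem 4 is also calibrated to $(\alpha,k,T)$. They establish an advantage that no tuning of SGD can recover, but they do not show that the same mechanism operates in neural networks.

## 6 Conclusion

We determined the worst-case excess risk of lookahead on smooth convex problems and found that tuned SGD matches it. On individual convex and strongly convex problems, lookahead can nevertheless have far smaller excess risk than every tuning of SGD. Identifying natural statistical models with the same behavior remains open.

# Supplementary Material

## A Auxiliary Lemmas

Number the inner steps $j=0,\dots,N-1$. Let $v_j$ be the point at which the gradient $g_j$ is evaluated, and write $\operatorname{avg}_j=\frac1N\sum_j$. For $i<j$, let $w_{j,i}=\eta$ if steps $i$ and $j$ lie in the same inner loop, and $w_{j,i}=\gamma$ otherwise. Then

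$$v_j=\theta_0-\sum_{i<j}w_{j,i}g_i,\qquad\theta_T=\theta_0-\gamma\sum_{i<N}g_i.\tag{3}$$

All row and column sums of $(w_{j,i})$ are at most $\Gamma\triangleq\gamma N+\eta k$. If $\alpha T\ge1$, then $\Gamma\le2\gamma N$.

As in the nonconvex analysis of [1], define for a step $j$ in loop $t$

$$\tilde v_j=(1-\alpha)\theta_{t-1}+\alpha v_j=\theta_0-\gamma\sum_{i<j}g_i.$$

Set $(p_j,\bar\eta)=(\tilde v_j,\gamma)$ if $\eta L(k-1)\le1/8$, and $(p_j,\bar\eta)=(v_j,\eta)$ otherwise. In this appendix the losses are convex and $L$-smooth, and $\eta\le1/L$.

**Lemma 1.** *Let $f$ be convex and $L$-smooth, and let $B(\theta)=f(\theta)-f(\theta^\circ)-\langle\nabla f(\theta^\circ),\theta-\theta^\circ\rangle$. The map $\theta\mapsto\theta-\eta\nabla f(\theta)$ is nonexpansive, and*

$$\|\nabla B(\theta)\|^2\le2LB(\theta),\qquad\langle\nabla B(\theta),\theta-\theta^\circ\rangle\ge B(\theta)+\frac{\|\nabla B(\theta)\|^2}{2L},\qquad B(\theta')\le2B(\theta)+L\|\theta-\theta'\|^2.$$

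*Proof.* Nonexpansiveness and the first two inequalities follow from [17, Theorem 2.1.5]. The third follows from smoothness, the first inequality and Young's inequality. ∎

**Lemma 2.** *Fix $\mathcal S$ and $\theta^\circ$. Let $B_{\mathcal S}$ be the function $B$ of Lemma 1 for $f=F_{\mathcal S}$. Put $\bar g=\nabla F_{\mathcal S}(\theta^\circ)$ and $\sigma_{\mathcal S}^2=\frac1n\sum_i\|\nabla\ell(\theta^\circ;z_i)\|^2$. With expectation over the minibatches,*

$$\operatorname{avg}_j\mathbb E\Big[\tfrac38B_{\mathcal S}(v_j)+\langle\bar g,p_j-\theta^\circ\rangle\Big]\le\frac{\|\theta_0-\theta^\circ\|^2}{2\gamma N}+\frac{20\nu\sigma_{\mathcal S}^2}b+3\Gamma\|\bar g\|^2.$$

*Proof.* For both choices of $(p_j,\bar\eta)$,

$$\sum_j\langle g_j,p_j-\theta^\circ\rangle\le\frac{\|\theta_0-\theta^\circ\|^2}{2\gamma}+\frac{\bar\eta}2\sum_j\|g_j\|^2.\tag{4}$$

For $p_j=\tilde v_j$, this follows by telescoping $\|\tilde v_j-\theta^\circ\|^2$. For $p_j=v_j$, convexity of the squared norm gives

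$$\|\theta_t-\theta^\circ\|^2\le\|\theta_{t-1}-\theta^\circ\|^2+\alpha\sum_{j\text{ in loop }t}\big(\eta^2\|g_j\|^2-2\eta\langle g_j,v_j-\theta^\circ\rangle\big),$$

and we sum over $t$.

Write $g_j=d_j+e_j$, where $e_j$ is the gradient of the $j$-th minibatch loss at $\theta^\circ$. Let $B_j$ be the function $B$ for that loss, evaluated at $v_j$. Lemma 1 and Young's inequality give

$$\langle d_j,p_j-\theta^\circ\rangle\ge\tfrac78B_j+\frac{\|d_j\|^2}{2L}-4L\|p_j-v_j\|^2,$$

$$\frac{\bar\eta}2\|g_j\|^2\le\frac{5\bar\eta}8\|d_j\|^2+\frac{5\bar\eta}2\|e_j\|^2\le\frac{\|d_j\|^2}{2L}+\tfrac14B_j+\frac{5\bar\eta}2\|e_j\|^2.$$

The $j$-th minibatch is independent of $(v_j,p_j)$. Hence (4) yields

$$\operatorname{avg}_j\mathbb E\Big[\tfrac58B_{\mathcal S}(v_j)+\langle\bar g,p_j-\theta^\circ\rangle\Big]\le\frac{\|\theta_0-\theta^\circ\|^2}{2\gamma N}+\frac{5\bar\eta}2\Big(\frac{\sigma_{\mathcal S}^2}b+\|\bar g\|^2\Big)+4L\operatorname{avg}_j\mathbb E\|p_j-v_j\|^2.\tag{5}$$

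If $\eta L(k-1)>1/8$, the last term vanishes and $\bar\eta=\eta\le\min\{8\nu,\Gamma\}$. This proves the claim in that case.

Otherwise $\|p_j-v_j\|\le\eta\|\sum_ig_i\|$, where the sum runs over the $\tau\le k-1$ earlier steps of the same loop. The $e_i$ are independent with mean $\bar g$, so

$$\mathbb E\Big\|\sum_ig_i\Big\|^2\le\frac{2\tau\sigma_{\mathcal S}^2}b+2\tau^2\|\bar g\|^2+4L\tau\sum_i\mathbb EB_{\mathcal S}(v_i).$$

Each index occurs in at most $k-1$ such sums. Since $\eta L(k-1)\le1/8$, the last term of (5) is at most

$$\frac{8\eta^2L(k-1)\sigma_{\mathcal S}^2}b+\eta k\|\bar g\|^2+\tfrac14\operatorname{avg}_j\mathbb EB_{\mathcal S}(v_j).$$

Substituting this and $\bar\eta=\gamma$ into (5) proves the claim. ∎

The next lemma is the coupling estimate of [3, 9].

**Lemma 3.** *Replace $z_1$ by $z_1'$, keep the minibatch indices, and mark the new run with primes. Let $m_i$ be the fraction of indices in minibatch $i$ that equal $1$, and let $c_i=\|\nabla\ell(v_i;z_1)-\nabla\ell(v_i';z_1')\|$. Then*

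$$\max\{\|v_j-v_j'\|,\|p_j-p_j'\|\}\le\sum_{i<j}w_{j,i}m_ic_i.$$

*Proof.* The part of step $i$ that uses unchanged examples is nonexpansive by Lemma 1. The step therefore increases the distance between the runs by at most $\eta m_ic_i$. By the triangle inequality, interpolating with $\theta_{t-1}$ multiplies the increments of loop $t$ by $\alpha$. This applies to both $\theta_t$ and $\tilde v_j$, and induction finishes the proof. ∎

## B Proof of the Results in Sec. 4

### B.1 Proof of Theorem 1

For part (1), take $\theta^\circ=\theta^*$ and let $B(\cdot;z)$ be the function $B$ for $\ell(\cdot;z)$. Since $\nabla F(\theta^*)=0$, we have $F(\theta)-F(\theta^*)=\mathbb E_zB(\theta;z)$.

Let $E=\operatorname{avg}_j\mathbb EB_{\mathcal S}(v_j)$. This is finite because the gradients grow at most linearly. Let $z_1'$ be an independent copy of $z_1$. The pairs $(v_i,z_1)$ and $(v_i',z_1')$ have the same law, and the examples are exchangeable. Thus Lemma 1 gives

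$$\operatorname{avg}_i\mathbb Ec_i^2\le4\operatorname{avg}_i\mathbb E\|\nabla\ell(v_i;z_1)\|^2\le8\sigma^2+16LE.\tag{6}$$

The variable $m_i$ is independent of the data and of earlier minibatches. It has mean $1/n$ and variance at most $1/n$. The assumptions also give $L\Gamma\le2n$.

**Step 1. Optimization error.** The vector $\nabla\ell(\theta^*;z_1)$ has mean zero and is independent of $p_j'$. Therefore

$$\mathbb E\langle\bar g,p_j-\theta^*\rangle=\mathbb E\langle\nabla\ell(\theta^*;z_1),p_j-p_j'\rangle.$$

By Lemma 3, Cauchy–Schwarz and (6),

$$\operatorname{avg}_j\big|\mathbb E\langle\bar g,p_j-\theta^*\rangle\big|\le\frac{\sigma\Gamma}n\sqrt{8\sigma^2+16LE}\le\Big(3+\frac{16L\Gamma}n\Big)\frac{\Gamma\sigma^2}n+\frac E4.$$

Average Lemma 2 over $\mathcal S$, using $\mathbb E\sigma_{\mathcal S}^2\le\sigma^2$ and $\mathbb E\|\bar g\|^2\le\sigma^2/n$. We obtain

$$\frac E8\le\frac{D^2}{2\gamma N}+\frac{20\nu\sigma^2}b+\frac{38\Gamma\sigma^2}n.\tag{7}$$

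**Step 2. Generalization error via stability.** In Lemma 3, write $m_i=\frac1n+(m_i-\frac1n)$. The terms $(m_i-\frac1n)c_i$ are martingale differences, so

$$\mathbb E\|v_j-v_j'\|^2\le2\Big(\frac\Gamma{n^2}+\frac\eta n\Big)\sum_{i<j}w_{j,i}\mathbb Ec_i^2.$$

Using (6), $L\Gamma\le2n$ and $\eta L\le1$, we get

$$L\operatorname{avg}_j\mathbb E\|v_j-v_j'\|^2\le\frac{48\Gamma\sigma^2}n+192E.$$

**Step 3. Excess risk error.** Since $v_j'$ has the law of $v_j$ and is independent of $z_1$,

$$\mathbb EF(v_j)-F(\theta^*)=\mathbb EB(v_j';z_1)\le2\mathbb EB(v_j;z_1)+L\mathbb E\|v_j-v_j'\|^2.$$

Convexity now gives $\varepsilon_{\rm exc}(\bar\theta)\le194E+48\Gamma\sigma^2/n$. Part (1) follows from (7).

For part (2), apply Lemma 2 with $\theta^\circ=\theta_{\mathcal S}^*$. Then $\bar g=0$, $\sigma_{\mathcal S}\le G$ and $B_{\mathcal S}=F_{\mathcal S}-\min F_{\mathcal S}$, which gives the bound on $\varepsilon_{\rm opt}$. Lemma 3 with $c_i\le2G$ gives

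$$\varepsilon_{\rm gen}=\mathbb E[\ell(\bar\theta';z_1)-\ell(\bar\theta;z_1)]\le2G^2\Gamma/n\le 4\gamma NG^2/n.\qquad∎$$

### B.2 Proof of Theorem 2

Both problems below have losses $\ell(\theta;\xi)=F(\theta)+\sigma\xi\theta$, where $\xi$ is a uniform sign, and $\theta^*=0$. Let $\bar\xi$ be the sample mean and $\zeta_j$ the mean of minibatch $j$. Then

$$\mathbb E\zeta_j=0,\qquad\mathbb E\zeta_i\zeta_j=\frac1n+\mathbf 1\{i=j\}\frac{1-1/n}b.$$

**Step 1. The terms that depend only on $\gamma$.** Take $F(\theta)=\mu\theta^2/2$ with $\mu=1/(2\Gamma)\le L$, and $\theta_0=D$. Define $q_i=1-\mu\sum_{j>i}q_jw_{j,i}$ backwards from $i=N-1$. By induction, $q_i\in[1/2,1]$. Multiplying (3) by $q_j$ and summing over $j$ gives

$$\bar\theta=D\operatorname{avg}_jq_j-\sigma\sum_ir_i\zeta_i,\qquad r_i=\frac1N\sum_{j>i}q_jw_{j,i}\ge\frac{\gamma(N-1-i)}{2N}.$$

Thus $\sum_ir_i\ge\gamma N/8$ and $\sum_ir_i^2\ge\gamma^2N/64$. Since $\mu\ge1/(4\gamma N)$,

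$$\varepsilon_{\rm exc}(\bar\theta)\ge\frac1{8\gamma N}\Big(\frac{D^2}4+\frac{\sigma^2\gamma^2N^2}{64n}+\frac{\sigma^2\gamma^2N}{128b}\Big).$$

It remains to obtain the term $\eta\sigma^2\min\{1,\eta L(k-1)\}/b$. We may assume $k\ge2$.

**Step 2. Spread of the fast weights.** Take $\theta_0=0$ and

$$F(\theta)=\mu\Big(\frac{\theta^2}2+\frac{\theta|\theta|}4\Big),\qquad\mu=\frac1{18}\min\Big\{L,\frac1{\eta k}\Big\}.$$

This function is convex and $\frac32\mu$-smooth, with $F(\theta)\ge\mu\theta^2/4$ and $F'(\theta)=\mu(\theta+|\theta|/2)$.

Fix a loop, index its steps by $\tau$, and condition on $\mathcal S$ and on its starting point. Let $v^\circ_\tau$ be the deterministic run in which each $\zeta_i$ is replaced by $\bar\xi$. Nonexpansiveness gives $\mathbb E(v_\tau-v^\circ_\tau)^2\le\eta^2\sigma^2\tau/b$. With $Z=\sum_{i<\tau}(\zeta_i-\bar\xi)$, we have

$$v_\tau=v_\tau^\circ-\eta\sigma Z-\eta\sum_{i<\tau}\big(F'(v_i)-F'(v_i^\circ)\big).$$

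Since $\frac32\eta\mu k\le\frac1{12}$, the last term has expected absolute value at most $\frac1{12}\eta\sigma\sqrt{\tau/b}$.

Let $\tau\ge1$ and let $Z'$ be a conditionally independent copy of $Z$. Then $\mathbb E|v_\tau^\circ-\eta\sigma Z|\ge\frac{\eta\sigma}2\mathbb E|Z-Z'|$. The variable $\frac b2(Z-Z')$ is a sum of $K$ independent uniform signs, where $K\sim\mathrm{Bin}(\tau b,(1-\bar\xi^2)/2)$. By Khinchin's inequality [18], such a sum has expected absolute value at least $\sqrt{K/2}\ge K/\sqrt{2\tau b}$, given $K$. Averaging over $\mathcal S$ gives $\mathbb EK\ge\tau b/4$. Hence, unconditionally,

$$\mathbb E|v_\tau|\ge\Big(\frac1{4\sqrt2}-\frac1{12}\Big)\eta\sigma\sqrt{\frac\tau b},\qquad\frac1k\sum_{\tau<k}\mathbb E|v_\tau|\ge A\triangleq\frac{\eta\sigma}{24}\sqrt{\frac{k-1}b}.$$

**Step 3. Bias of the output.** Taking expectations in an inner step gives

$$-\mathbb Ev_{\tau+1}=(1-\eta\mu)(-\mathbb Ev_\tau)+\frac{\eta\mu}2\mathbb E|v_\tau|.$$

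Let $M_t=-\mathbb E\theta_t\ge0$. Since $(1-\eta\mu)^k\ge1-\eta\mu k\ge1/2$,

$$M_t\ge(1-\gamma\mu k)M_{t-1}+\frac{\gamma\mu kA}4,\qquad\text{so}\qquad M_t\ge\frac A4\big(1-e^{-\gamma\mu kt}\big).$$

Every fast iterate of loop $t$ satisfies $-\mathbb Ev_\tau\ge M_{t-1}/2$. At least half of the loops have $t-1\ge T/3$, and $\gamma\mu N=\min\{\gamma LN,\alpha T\}/18\ge1/18$. Thus $-\mathbb E\bar\theta\ge c'A$ for an absolute constant $c'>0$, and

$$\varepsilon_{\rm exc}(\bar\theta)\ge\frac\mu4(c'A)^2\ge c\,\frac{\eta\sigma^2}b\min\{1,\eta L(k-1)\}.$$

The worse of the two problems proves the theorem. ∎

## C Proof of the Results in Sec. 5

### C.1 Construction

Write $\theta=(x,y,u)$, and set

$$h=\alpha_0/4,\qquad a=1-h,\qquad\mu=\frac1{4\sqrt n},\qquad C_0=1+2\log\frac1{2h}.$$

The definition of $k_0=k_0(\eta)$ gives $\eta k_0\le C_0$. Let $T_0$ be the least integer with $(1-\alpha_0/2)^{T_0}\le2h$. We treat $\lambda=0$ and $0<\lambda\le1/4$ together.

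An example is a pair of signs $(s,\xi)$. Under $\mathcal D_s$, the first sign is always $s$ and $\mathbb E\xi=s\mu$. The loss is

$$\ell(\theta;s,\xi)=X(x)+Y(y)+U(u)+P_1+P_2-\rho\xi u,$$

$$P_1=-a\kappa\,\phi(x)\omega(y),\qquad P_2=\delta\,\chi(x,y)^2\psi(su).$$

Choose the smooth functions and positive constants in the following order.

1. The function $\phi$ takes values in $[0,1]$, vanishes for $x\le1-3h$, and equals $1$ for $x\ge1-2h$.
2. The function $\omega$ is compactly supported in $(-1,1)$, with $\omega(y)=y$ for $|y|\le1/2$.
3. The function $\psi\ge0$ is compactly supported in $(-2,2)$, with $\psi(u)=(1-u)^2/2$ for $|u|\le1$.
4. The constant $\kappa\le1/2$ is so small that $\|\nabla P_1\|\le h^2$ and $\|\nabla^2P_1\|\le h/2$.
5. The function $\chi$ takes values in $[0,1]$ and is compactly supported in $(-1,1-3h)\times(0,1)$. For some $r\in(0,1)$, it equals $1$ within distance $r$ of $Q=[0,1-4h]\times[\alpha_0\kappa/2,\kappa]$.
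6. The constant $\delta_0\le1/(8C_0T_0)$ is so small that every $\delta\in[0,\delta_0]$ gives $\|\nabla P_2\|\le h^2$, $\|\nabla^2P_2\|\le h/2$, and inequality (8) below.
7. Finally, $\rho=\alpha_0\delta_0r/16$.

All these choices depend only on $\alpha_0$. We use $\delta=\delta_0$ except in Appendix C.4.

The $C^1$ functions $X,Y,U$ vanish, together with their derivatives, at $1,0,0$ respectively. Their second derivatives are:

- $X''=Y''=a$ on $(-1,1)$, and $\lambda$ elsewhere.
- $U''=a$ for $1<|u|<2$, and $\lambda$ elsewhere. When $\lambda=0$, we instead set $U''=\mu$ on $(-\rho,\rho)$.

**Convexity and smoothness.** The gradient of $\ell$ is Lipschitz, and its Hessian exists outside finitely many planes. The separable part has a diagonal Hessian with entries in $[\lambda,a]$. Hence $\nabla^2\ell\preceq(a+h)I=I$.

The nonzero entries of $\nabla^2P_1$ involve only coordinates in which the separable part has curvature $a$. The same is true of $\nabla^2P_2$ when $|u|>1$. When $|u|<1$, its quadratic form at $(d,t)\in\mathbb R^2\times\mathbb R$ is

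$$\delta\big[\psi\,d^\top\nabla^2(\chi^2)d+4s\psi'\chi\langle\nabla\chi,d\rangle t+\chi^2t^2\big]\ge\delta\big[\psi\,d^\top\nabla^2(\chi^2)d-4\psi'^2\langle\nabla\chi,d\rangle^2\big]\ge-\frac h2\|d\|^2,\tag{8}$$

provided $\delta_0$ is small. This form vanishes unless $X''=Y''=a$. Since $a-h\ge\lambda$, we conclude that $\nabla^2\ell\succeq\lambda I$.

The gradient of $\ell-\frac\lambda2\|\theta\|^2$ is bounded by an absolute constant, and by $4$ when $\lambda=0$. The bounds on $\nabla P_1$ and $\nabla P_2$, and their supports, also give

$$|\partial_x(P_1+P_2)|\le h(1-x)\ \text{ and }\ \partial_x\ell\le0\quad(x\le1),\qquad\partial_x\ell=\lambda(x-1)\quad(x\ge1).\tag{9}$$

**Minimizers.** The convex function $X+Y+P_1$ is minimized at $(1,\kappa)$. The term $P_2$ is nonnegative and vanishes there. Put $V_s(u)=U(u)-s\rho\mu u$. Then $(1,\kappa,u)$ minimizes $F$ whenever $u$ minimizes $V_s$, and

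$$F(\theta)-\min F\ge V_s(u)-\min V_s.\tag{10}$$

- If $\lambda=0$, then $V_s$ is minimized where $su\in[\rho,1]$. For $su\le0$, the right side of (10) is at least $\rho^2\mu/2$.
- If $\lambda\ge n^{-1/2}$, then $V_s$ is minimized where $su=u^*\triangleq\rho\mu/\lambda\le\rho/4$. For $su\le0$, the right side of (10) is at least $\rho^2\mu^2/(2\lambda)$.

Since $U'(2)\ge a>\rho$, every $F_{\mathcal S}$ likewise has a minimizer $(1,\kappa,u)$ with $|u|\le2$.

### C.2 Proof of the Lower Bounds in Theorems 3 and 4

**Step 1. An invariant set.** Let $\mathcal M=\{x\ge1-3h\}\cup\{y=0\}$. The term $P_2$ vanishes near every point of $\mathcal M$.

When $\lambda=0$, (9) shows that a forward method never decreases $x$. When $\lambda>0$, an SGD step of size at most $1/\lambda$ does not decrease $x$ if $x\le1$, and it keeps $x\ge1$ otherwise. In both cases, an iterate with $x<1-3h$ has only predecessors with $x<1-3h$. At such points $\partial_y\ell=0$ whenever $y=0$. By induction, all iterates lie in $\mathcal M$.

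**Step 2. Two-point argument.** On $\mathcal M$, the values and gradients of the losses do not depend on $s$. The last coordinate $\hat u$ of the output is therefore the same randomized function of $(\xi_1,\dots,\xi_n)$ under both distributions. The Kullback–Leibler divergence between the two laws of this vector is

$$n\mu\log\frac{1+\mu}{1-\mu}\le3n\mu^2=\frac3{16}.$$

By Pinsker's inequality, their total variation distance is at most $1/3$. Hence $\mathbb P_{\mathcal D_s}(s\hat u\le0)\ge1/3$ for some $s$. By (10), the excess risk on that distribution is at least $\rho^2/(24\sqrt n)$ when $\lambda=0$, and at least $\rho^2/(96\lambda n)$ when $\lambda\ge n^{-1/2}$.

**Step 3. A single distribution.** The loss is invariant under $(u,s,\xi)\mapsto(-u,-s,-\xi)$. SGD tuned independently of $\mathcal S$ therefore has the same excess risk on $\mathcal D_+$ and $\mathcal D_-$. The lower bound holds on each.

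For the regularized minimizer, first delete $P_2$. If the resulting minimizer has $x<1-3h$, stationarity in $y$ gives $Y'(y)+2\beta y=0$, so $y=0$. It thus lies in $\mathcal M$ and remains the unique minimizer when $P_2$ is restored. It does not depend on $s$, so Step 2 and the same symmetry apply. ∎

### C.3 Proof of Theorem 3(1)

By symmetry, take $s=1$. Steps 1 and 2 hold for all $\lambda\in[0,1/4]$, all $\delta\in[0,\delta_0]$ and all minibatches.

**Step 1. Optimization error in the first two coordinates.** If $x\in[0,1]$, then (9) shows that an inner step satisfies

$$0\le1-x_+\le\big(1-\eta(1-2h)\big)(1-x).$$

If $|y|\le1/2$, then $|y_+|\le(1-\eta a)/2+2\eta h^2\le1/2$. So all iterates have $x\in[0,1]$ and $|y|\le1/2$.

After $k_0$ steps of any loop, $x\ge1-2h$. The slow weights satisfy $1-x_t\le(1-\alpha_0/2)^t$. Thus $x\ge1-2h$ throughout every loop $t>T_0$.

In those loops, each inner step multiplies $e=(1-x,\,y-\kappa)$ by $1-\eta a$. Each outer iteration therefore multiplies $\|e\|$ by at most $1-\alpha_0/2$. Consequently,

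$$\|e(\theta_T)\|\le Ce^{-cT},\qquad\|e(\bar\theta)\|\le C/T.\tag{11}$$

**Step 2. The slow weights cut the corner.** The first inner loop is plain SGD, so it stays in $\mathcal M$. There $y_+=(1-\eta a)y+\eta a\kappa\phi(x)$, and $\phi=1$ during at least its last $k_0$ steps. The loop ends with $y\in[\kappa/2,\kappa]$ and $x\in[0,1]$. Since $\alpha_0\le\alpha\le1-4h$, the first two coordinates of $\theta_1$ lie in $Q$.

Each inner step moves $(x,y)$ by at most $2\eta$. Thus $\chi=1$ during the first $\lceil r/(2\eta)\rceil$ steps of the second loop. These are among its first $k_0$ steps, because $\chi=0$ once $x\ge1-2h$. Writing $\chi_j$ for the value of $\chi$ at step $j$, we get

$$\sum_{j=k}^{k+k_0-1}\eta\chi_j^2\ge\frac r2,\qquad\sum_{j<N}\eta\chi_j^2\le\eta k_0T_0\le C_0T_0.\tag{12}$$

**Step 3. The third coordinate.** Let $\delta=\delta_0$, and let $\zeta_i$ be the mean of $\xi$ over minibatch $i$. As long as the earlier iterates have $|u_i|\le1/2$, (3) gives

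$$u_j=\delta_0\sum_{i<j}w_{j,i}\chi_i^2(1-u_i)+R_j,\qquad R_j=\sum_{i<j}w_{j,i}\big(\rho\zeta_i-U'(u_i)\big).$$

We include $\theta_T$ as the index $j=N$, with $w_{N,i}=\gamma$. All weights lie in $[\alpha_0\eta,\eta]$. By (12), the first term lies in $[0,1/4]$. For $j\ge k+k_0$, it is at least $\alpha_0\delta_0r/4=4\rho$.

Induction now gives the following implication. If $|R_j|\le\rho$ whenever all earlier iterates have $|u_i|\le1/2$, then

$$u_j\in[-\rho,1/2]\ \text{ for all }j,\qquad u_j\ge3\rho\ \text{ for }j\ge k+k_0.\tag{13}$$

**Step 4. Excess risk error.** Now let $\lambda=0$. Both outputs have norm at most $4N$, so their excess risk is always at most $28N$. We may therefore assume $\eta N\le\sqrt n$, since otherwise the claimed bounds are immediate.

On $[-1,1]$ we have $|U'|\le\rho\mu$. While the earlier iterates remain there,

$$|R_j|\le2\rho\mu\eta N+\rho|Z_j|\le\frac\rho2+\rho|Z_j|,\qquad Z_j=\sum_{i<j}w_{j,i}(\zeta_i-\mu).$$

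Apply Hoeffding's lemma first to the minibatches given $\mathcal S$, and then to $\mathcal S$. It shows that $Z_j$ is sub-Gaussian with variance proxy

$$\eta^2N/b+\eta^2N^2/n\le2\eta^2N^2/n.$$

Hence all $|Z_j|$ are at most $1/2$, except with probability at most $2(N+1)e^{-n/(16\eta^2N^2)}$.

Outside that event, (13) holds. Since $T\ge3$ gives $k+k_0\le N/2$, both outputs have third coordinate $u\in[\rho,1]$. The point $(1,\kappa,u)$ then minimizes $F$, so smoothness bounds the excess risk by $\|e\|^2/2$. Combining (11) with the failure probability proves both bounds. ∎

### C.4 Proof of Theorem 4(1)

Take $\alpha_0=\min\{\alpha,1-\alpha\}$, $\eta=1$ and $s=1$. By (11), we can choose $C_1$ so that $T>T_0$ and $\|e(\theta_T)\|^2\le n^{-2}$. Then choose $c$ so that $\lambda\le c/\log n$ implies $\lambda N\le\rho$.

**Step 1. Choice of $\delta$.** Let $u^\circ(\delta)$ be the third coordinate of $\theta_T$ when lookahead is run with population gradients, that is, with every $\zeta_i$ replaced by $\mu$. This is a continuous function of $\delta$.

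For $\delta=0$, each step replaces $u$ by $(1-\lambda)u+\lambda u^*$, so $u^\circ(0)\le u^*$. For $\delta=\delta_0$, we have $|\rho\mu-\lambda u|\le\lambda$ whenever $|u|\le1/2$. Thus $|R_j|\le\lambda N\le\rho$, and (13) gives $u^\circ(\delta_0)\ge3\rho\ge u^*$.

By the intermediate value theorem, we can fix $\delta\in[0,\delta_0]$ with $u^\circ(\delta)=u^*$. The lower bound in Appendix C.2 holds for this $\delta$.

**Step 2. Excess risk error.** Gradient steps on $F$ are nonexpansive. A minibatch gradient differs from $\nabla F$ by a vector of norm $\rho|\zeta_i-\mu|$. The third coordinate $u$ of the actual output therefore satisfies

$$|u-u^*|\le Z\triangleq\rho\sum_{i<N}|\zeta_i-\mu|.$$

With $b=n$, each $\zeta_i-\mu$ is sub-Gaussian with variance proxy $2/n$. Minkowski's inequality gives $\mathbb EZ^2\le CN^2/n$ and $\mathbb EZ^4\le CN^4/n^2$.

If $Z\le1/2$, then $|u|\le1$ and $V_1(u)-V_1(u^*)\le\lambda Z^2/2$. Otherwise smoothness bounds this difference by $Z^2/2\le2Z^4$. At $\theta_T$ we have $P_2=0$, and the first two coordinates contribute $a\|e\|^2/2$. Hence

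$$\varepsilon_{\rm exc}(\theta_T)\le\frac1{n^2}+\frac{C\lambda N^2}n+\frac{CN^4}{n^2}\le\frac{C_2\lambda\log^2n}n,$$

where the last step uses $N=\mathcal O(\log n)$ and $\lambda\ge n^{-1/2}$. ∎
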